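\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\Diff}{\textsc{Diff}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Sweep}{\textsc{Sweep}}
\newcommand{\Find}{\textsc{Find}}

\begin{document}

\title{Limited depth search with finite memory: a nearly tight regret--memory trade-off for Lipschitz bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limited depth search with finite memory}
\institute{}
\maketitle

\begin{abstract}
This paper asks how much memory a bandit algorithm needs in a continuous action space. We consider stochastic rewards with a Lipschitz mean on $[0,1]^P$, and policies whose entire memory, round counter included, has $m$ states. We show that, in every dimension and for all $n$ and $m$, the minimax regret after $n$ rounds is $n^{(P+1)/(P+2)}+nm^{-1/(P+1)}$, up to logarithmic factors. For near-optimality dimension $d\geq1$, the first term becomes $n^{(d+1)/(d+2)}$ and the second does not change. The upper bound is attained by an anytime, limited depth tree search that never stores the value of an action. We also show that, for every $d\geq0$, an $\eps$-optimal action can be found with the fewest states and the fewest samples at the same time, again up to logarithmic factors. We then apply these results to planning from rollouts with deterministic transitions.
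\end{abstract}

\section{Introduction}

Monte Carlo planners for continuous actions are often built from bandit algorithms that partition the action space hierarchically, such as hierarchical optimistic optimization (HOO) \cite{bubeck,mao,weinstein}. On a problem of near-optimality dimension $d$, HOO has regret $\tO(n^{(d+1)/(d+2)})$ after $n$ rounds, but it stores one node per round. Quinteiro, Melo and Santos \cite{quinteiro} showed that the tree can be cut at a fixed depth without harming this rate. Their algorithm, LD-HOO, offers a trade-off: a smaller depth limit saves memory and adds a term linear in $n$ to the regret.

In this paper we determine, for Lipschitz rewards and up to logarithmic factors, the best such trade-off that any algorithm can offer.

Several works have reduced the memory of bandit algorithms. The HCT algorithm stores a sublinear number of nodes \cite{azar}. Liau et al.\ \cite{liau} handle finitely many actions with a constant number of words. The closest work is that of Zhu and Huang \cite{zhu}, who obtain near-optimal regret for Lipschitz rewards with $O(\log n)$ bits and show that this order is necessary. Lyu and Huang \cite{lyu} restrict the memory carried across batch boundaries, which is a different resource from the one studied here.

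These results say that some polynomial number of memory states is needed and that some polynomial number suffices. They do not give the regret attainable with a given memory. That question goes back to Robbins \cite{robbins}, and Cover and Hellman \cite{cover} studied it for two actions and an infinite horizon. We adopt their model, in which a policy is a time-invariant automaton with $m$ states.

To see the difficulty, suppose that we want an $\eps$-optimal action in $[0,1]^P$. Naming a candidate takes $\eps^{-P}$ states, and a sequential test at accuracy $\eps$ takes a counter with about $\eps^{-1}$ states. The test also needs a reference, such as the best value or the best action seen so far. Storing it multiplies the number of states by at least another $\eps^{-1}$. Estimating the candidate's value is no cheaper, since that takes $\eps^{-2}$ states \cite{leighton}. Robbins' rule, which drops an action after a long run of failures, needs no reference, but it stays with mediocre actions for an exponentially long time.

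This paper shows that the reference can be dispensed with at only a polylogarithmic cost in time. We contribute an algorithm, finite-memory hierarchical search (FM-HS), together with matching lower bounds. For $1\leq d\leq P$, they show that the minimax regret with $m$ states is
\begin{equation}\label{Eq:Psi}
\Psi(n,m)=n^{\frac{d+1}{d+2}}+n\,m^{-\frac1{P+1}},
\end{equation}
up to logarithmic factors. The case $d=P$ is the class of all Lipschitz functions. When only the final action matters, as in planning, our bounds match for all $d\geq0$.

\section{Background}

This section fixes the bandit problem and the way in which memory is counted.

\subsection{The stochastic bandit problem}

At each round $t$, the decision maker selects an action $X_t\in\X=[0,1]^P$ and receives a reward $Y_t\in[0,1]$. Given the past, the law of $Y_t$ depends only on $X_t$ and has mean $f(X_t)$. Throughout, $f$ is unknown and $1$-Lipschitz in the supremum norm $\|\cdot\|$. We write $f^*=\max f$ and call $f^*-f(x)$ the {\em gap} of $x$. An action is {\em $\eps$-optimal} if its gap is at most $\eps$. The regret is
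\[
R_n=\sum_{t=1}^n\big(f^*-f(X_t)\big).
\]

We use the binary partition tree that halves the coordinates in cyclic order, with closed cells. A cell $c$ has depth $|c|$, center $x_c$, parent $\bar c$ and maximum $f^*_c=\max_cf$. Let
\[
\rho=2^{-1/P},\qquad\delta_h=2\rho^h\quad(h\in\mathbb Z).
\]
The diameter of $c$, and hence the variation of $f$ on $c$, is at most $\delta_{|c|}$.

\begin{definition}[Near-optimality dimension]
For $0\leq d\leq P$ and $C\geq1$, the class $\F(d,C)$ consists of the $1$-Lipschitz functions $f:\X\to[0,1]$ such that, for every $h\geq0$, at most $C\rho^{-dh}$ cells $c$ of depth $h$ satisfy $f^*_c\geq f^*-\delta_h$.
\end{definition}

This is the kind of count used in the analyses of HOO and LD-HOO. Since $\rho^{-Ph}=2^h$, the class $\F(P,C)$ contains all $1$-Lipschitz functions into $[0,1]$.

\subsection{Finite-memory policies}

\begin{definition}[$m$-state policy]
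An $m$-state policy consists of a set of at most $m$ states, an initial distribution, a distribution $\alpha_v$ on $\X$ for each state $v$, and a transition kernel $T$. In state $v$, the policy draws an action from $\alpha_v$, observes the reward $y$, and draws its next state from $T(v,y,\cdot)$. A {\em halting} policy also has terminal states. On reaching a terminal state $v$, it stops and outputs an action drawn from $\alpha_v$.
\end{definition}

The state is everything that an algorithm keeps while it waits for a reward, so $B$ bits correspond to $m=2^B$. An algorithm that wants to know the round number, or the action it has just played, must keep it in its state. Fresh randomness and computation within a transition are free.

Unless stated otherwise, constants depend only on $P$ and $C$. The notation $\tO$ also hides a constant power of $\log(2m)$, of $\log(1/\eps)$ or of the depth limit $H$, according to context.

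\section{Finite-Memory Hierarchical Search}

This section introduces FM-HS. Like LD-HOO, it works on the partition tree down to a depth limit $H$. Its basic operation, $\Test(c,h)$, decides at accuracy about $\delta_h$ whether the {\em loss} of a cell,
\[
\lambda(c)=f^*_{\bar c}-f^*_c,
\]
is zero. To do so, it traverses the subtree of $\bar c$ down to depth $h$ and checks whether the best leaf lies below $c$. Four devices keep the traversal small.

\begin{enumerate}
\item {\em Increments.} Only the differences $\Delta_a=f(x_a)-f(x_{\bar a})$ are measured. Deep cells are many, but their increments have a short range. As a result, no depth needs more states than the last one.
\item {\em Residues.} A cell is entered only if it passes a test with a smaller depth limit. All leaves reached then have nearly the same value. They can therefore be compared from sums of increments modulo a small integer.
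\item {\em Recomputation.} The coarser tests are rerun whenever they are needed. They use shorter counters and shorter cell names, and this leaves room for the registers of their callers.
\item {\em Stable rounding.} An increment is measured on the way down, forgotten, and measured again on the way up. Any disagreement would accumulate over the traversal. We therefore skip increments that fall near a rounding boundary, and repeat the traversal for each shift of the rounding grid.
\end{enumerate}

Some of these devices have precedents. Coding a Lipschitz function by its increments is classical \cite{kolmogorov}. Recomputing eliminations instead of storing them is the idea behind \cite{liau,zhu}. Shifting before rounding, to make a recomputed value reproducible, is due to Saks and Zhou \cite{saks}. Our comparisons use the random walk test familiar from finite-memory statistics \cite{hellman}.

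To formalize the algorithm, let $G$ be the least power of two with $G\geq1680H^4$, and set
\[
g=P\log_2G,\qquad Q=6H+1,\qquad W=29H^2G.
\]
Then $\delta_{h-g}=G\delta_h$ and $2^g\geq G$.

\paragraph{Measuring an increment.}
For $1\leq|a|\leq h$, the procedure $\Diff(a,h)$ estimates $\Delta_a$ in units of $\eta=\delta_h/(HQ)$. Let $B$ be the least power of two with $B\eta\geq\delta_{|\bar a|}$. The procedure bisects the integers $\{-B,\ldots,B-1\}$ until one is left, and returns it. To choose between the candidates below $j$ and those from $j$ on, it makes a {\em comparison} with the threshold $\theta=(j-\frac12)\eta$. Note that $|\theta|\leq4$.

A comparison starts a counter at $0$. In each round it draws a uniform sign $\sigma$, kept in the state, and plays $x_a$ if $\sigma=1$ and $x_{\bar a}$ otherwise. On reward $y$, the counter moves up by one with probability
\[
\frac12+\frac{2\sigma y-\theta}{12},
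\]
and down by one otherwise. Let $\Lambda=\lceil18H/\eta\rceil$. The answer is ``above'' if the counter reaches $\Lambda$, and ``below'' if it reaches $-\Lambda$. The comparison {\em fails} if $|\Delta_a-\theta|\geq\eta/2$ and the answer puts $\Delta_a$ on the wrong side of $\theta$.

\begin{algorithm}[!htb]
\caption{Finite-Memory Hierarchical Search (FM-HS).}
\label{Alg}
\begin{algorithmic}[1]
\Statex{\bf Main loop:}
\For{$h=1,\ldots,H$}
  \State $x\gets\Find(h)$
  \State Play $x$ repeatedly; if $h<H$, stop after each round with probability $\rho^{h(d+2)}$
\EndFor
\Statex
\Function{Find}{$h$}
  \State $c\gets$ root
  \While{$|c|<h$}
    \State Let $c',c''$ be the children of $c$
    \State $c\gets c'$ if $\Test(c',h)$, and $c\gets c''$ otherwise
  \EndWhile
  \State\Return $x_c$
\EndFunction
\Statex
\Function{Test}{$c,h$}
  \If{$|c|>h$} \Return true \EndIf
  \State $o\gets\bot$; $\mathit{ans}\gets$ false
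  \For{$\xi=0,\ldots,Q-1$} $\Sweep(\bar c)$ \EndFor
  \State\Return $\mathit{ans}$
\EndFunction
\Statex
\Procedure{Sweep}{$a$}\Comment{Shares $c,h,\xi,o,\mathit{ans}$ with its \Test}
  \If{$|a|=h$}
    \State $b\gets4H$ if $a\subseteq c$, and $b\gets0$ otherwise
    \If{$o=\bot$ or $\langle o-b\rangle<0$}\label{Step:Record}
      \State $o\gets b$; $\mathit{ans}\gets(a\subseteq c)$\Comment{New record}
    \EndIf
  \Else
    \For{each child $a'$ of $a$, in order}
      \If{$\Test(a',h-g)$}
        \State $s\gets\Diff(a',h)$
        \If{$2\leq(s+\xi)\bmod Q\leq Q-3$}\label{Step:Stable}
          \State $o\gets o-\lfloor(s+\xi)/Q\rfloor$\label{Step:Down}
          \State $\Sweep(a')$
          \State $o\gets o+\lfloor(\Diff(a',h)+\xi)/Q\rfloor$\label{Step:Up}
        \EndIf
      \EndIf
    \EndFor
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

FM-HS is summarized in Algorithm~\ref{Alg}. The register $o$ holds either a residue modulo $W$ or the symbol $\bot$, which additions leave unchanged. We write $\langle\cdot\rangle$ for the representative of a residue in $(-W/2,W/2]$. The variables $x$, $s$ and $b$ are erased after their last use.

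\subsection{Regret analysis for FM-HS}

Our main result is the following. Let $C_0=2\cdot22^P$, and recall $\Psi$ from \eqref{Eq:Psi}.

\begin{theorem}\label{Theo:Regret}
Let $P\geq1$, $1\leq d\leq P$ and $C\geq C_0$. There are constants $c_1,c_2,\kappa>0$ such that the following holds for every $m\geq1$.
\begin{enumerate}
\item[(i)] There is an $m$-state policy, depending only on $P$, $d$ and $m$, such that for all $n\geq1$ and all problems with $f\in\F(d,C)$,
\[
\EE{R_n}\leq c_2\log^\kappa(2m)\,\Psi(n,m).
\]
\item[(ii)] For every $m$-state policy and every $n\geq1$, there is a problem with Bernoulli rewards and $f\in\F(d,C)$ on which $\EE{R_n}\geq c_1\Psi(n,m)$.
\end{enumerate}
\end{theorem}

We outline the argument here and give the complete proof in the appendix.

\paragraph{Proof sketch.}
Measuring an increment at depth $j$ to accuracy $\delta_H$ takes $\tO(\delta_j\delta_H^{-2})$ states. There are $2^j$ such increments and $2^j\delta_j$ is nondecreasing, so all of them together take $\tO(2^H/\delta_H)$ states. Each level of recursion multiplies the count by $O(H^4G)$, for the registers of the caller, and divides it by $2^gG$. Hence FM-HS has $\tO(\rho^{-H(P+1)})$ states.

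The coarser tests are also much faster, so rerunning them costs little. This gives regret $\tO(n^{(d+1)/(d+2)}+n\rho^H)$, and we take the largest $H$ that fits in $m$ states.

For the lower bound, some ball of radius $w$ is played by only $O(mw^P)$ states. Changing $f$ by $O(w)$ on that ball changes the probability of any final decision by a factor $\exp(O(mw^{P+1}))$. The policy cannot respond to the change unless $mw^{P+1}$ is bounded away from zero.

\begin{corollary}\label{Cor:Bits}
Under the conditions of Theorem~\ref{Theo:Regret}, the number of bits that is necessary and sufficient for expected regret $n^{(d+1)/(d+2)}(\log n)^{O(1)}$ on $\F(d,C)$ at horizon $n$ is
\[
\frac{P+1}{d+2}\log_2n\pm O(\log\log n).
\]
\end{corollary}
\begin{proof}
For sufficiency, take $m=\lceil n^{(P+1)/(d+2)}\rceil$ in (i). For necessity, solve the inequality in (ii) for $m$.\qed
\end{proof}

Over all Lipschitz functions, $n^{(P+1)/(P+2)}$ states thus suffice for near-optimal regret. This is too few even to count the rounds.

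\subsection{Time and space complexity of the search}

On its own, $\Find(H)$ is a halting policy, and it does not use $d$. The next result shows that its time and its memory are both nearly optimal.

\begin{theorem}\label{Theo:Search}
Let $P\geq1$, $0\leq d\leq P$, $C\geq C_0$ and $0<\eps\leq1/2$.
\begin{enumerate}
\item[(i)] There is a halting policy with $\tO(\eps^{-(P+1)})$ states, depending only on $P$ and $\eps$, with the following property. On every problem with $f\in\F(d,C)$, with probability at least $3/4$, it outputs an $\eps$-optimal action within $\tO(\eps^{-(d+2)})$ rounds.
\item[(ii)] A halting policy that outputs an $\eps$-optimal action with probability at least $3/4$ on all these problems has at least $(64\eps)^{-(P+1)}$ states, however long it runs. An algorithm that does so within $n\geq1$ rounds has $n=\Omega(\eps^{-(d+2)})$, however much memory it uses.
\end{enumerate}
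\end{theorem}

The number of samples is thus governed by the near-optimality dimension, while the memory is governed by the dimension of the action space.

\subsection{Comparison with other algorithms}

With depth limit $H$, LD-HOO keeps statistics for up to $2^{H+1}-1$ cells. FM-HS keeps $(1+1/P)H+O(\log H)$ bits in all, and $H$ bits are needed just to name a leaf. For $d\geq1$, Theorem~\ref{Theo:Regret} identifies the polynomial behind the $\Theta(\log n)$ bits of \cite{zhu}, and it gives the optimal regret for every smaller memory.

FM-HS does not improve on these algorithms in every respect. It assumes a Lipschitz mean, whereas HOO and LD-HOO need only a weak Lipschitz condition. Its logarithmic factors are large, and we make no claim about its practical performance. Finally, it measures increments near the root to full accuracy, and these measurements are made at poor actions. For $d<1$ we therefore only obtain the regret bound of the case $d=1$. Theorem~\ref{Theo:Search} is not affected by this.

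\section{Monte Carlo Planning using FM-HS}

Consider a Markov decision problem with actions in $[0,1]^P$, deterministic transitions, and random rewards in $[0,1]$ with mean $r(s,x)$. Fix the current state $s_1$, a lookahead $D$ and a discount $\gamma\in(0,1]$. The normalized return of a rollout of the actions $x_1,\ldots,x_D$ has mean
\[
f(x_1,\ldots,x_D)=\frac{\sum_{t=1}^D\gamma^{t-1}r(s_t,x_t)}{\sum_{t=1}^D\gamma^{t-1}}.
\]
A {\em rollout planner} is a halting policy that submits action sequences and observes their normalized returns, as in open-loop planning \cite{weinstein}. It {\em succeeds} if the first action of its output begins some $\eps$-optimal sequence. The later actions of the output are ignored.

\begin{corollary}
Consider the problems above for which $f$ is $1$-Lipschitz, and let constants depend also on $D$ and $\gamma$. A rollout planner that succeeds with probability at least $3/4$ on all of them has $\Omega(\eps^{-(DP+1)})$ states. Conversely, there is one with $\tO(\eps^{-(DP+1)})$ states, and for $f\in\F(d,C)$ it succeeds with that probability within $\tO(\eps^{-(d+2)})$ rollouts.
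\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{Theo:Search}(i) in dimension $DP$.

For the lower bound, let the state of the decision problem be the list of actions taken so far. All rewards are zero except the last, which is Bernoulli. Its mean is one of the two functions $f^\pm$ from the third step of Appendix~\ref{App:Main}, in dimension $DP$. Normalization multiplies all gaps by a constant. That step only considers whether the first coordinate of the output exceeds $1/2$, so its conclusion applies to the first action alone.\qed
\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, the minimax regret of $m$-state policies on Lipschitz bandits for every horizon and every dimension, and on each class of near-optimality dimension $d\geq1$. For finding a near-optimal action, we showed that the optimal memory and the optimal number of samples are compatible for all $d\geq0$, to the same precision.

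The main open case is cumulative regret with $d<1$. Our lower bound still holds there, but it may not be tight. Comparing two distant peaks without sampling the valley between them may require more memory.

\appendix

\section{Proof of Theorems 1 and 2}

The first four lemmas below analyze FM-HS. The last two are used in the lower bounds.

\subsection{Auxiliary results}

\begin{lemma}\label{Lem:Diff}
A call $\Diff(a,h)$ makes $O(H)$ comparisons and has $O(H^5\delta_{|\bar a|}\delta_h^{-2})$ internal states. Given the past, each comparison fails with probability at most $e^{-3H}$ and lasts $\tO(\delta_h^{-2})$ rounds in expectation. If none fails, the output $s$ satisfies
\begin{equation}\label{Eq:Valid}
|s-\Delta_a/\eta|\leq1.
\end{equation}
\end{lemma}
\begin{proof}
We have $B\leq2\delta_{|\bar a|}/\eta$ and $1/\eta\leq7H^2/\delta_h$. The bisection makes $\log_2(2B)=O(H)$ comparisons and has fewer than $2B$ internal nodes. The counter and the sign take at most $4\Lambda$ values. This gives the two counts.

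The counter is a simple random walk with upward probability $p=\frac12+(\Delta_a-\theta)/12$. Let $z=\frac12\log(p/(1-p))$. By the gambler's ruin formulas, the expected duration is $\Lambda\tanh(\Lambda z)/\tanh z\leq\Lambda^2$, and is $\Lambda^2$ if $z=0$. The walk exits against its drift with probability at most $e^{-2\Lambda|z|}$. If $|\Delta_a-\theta|\geq\eta/2$, then $2|z|\geq4|p-\frac12|\geq\eta/6$, so this probability is at most $e^{-3H}$.

Let $\{j_1,\ldots,j_2\}$ be the current candidates. Initially $j_1-1\leq\Delta_a/\eta\leq j_2+1$. At threshold $(j-\frac12)\eta$, an answer ``above'' that does not fail implies $\Delta_a/\eta>j-1$. An answer ``below'' that does not fail implies $\Delta_a/\eta<j$. Both inequalities are thus preserved, and \eqref{Eq:Valid} follows.\qed
\end{proof}

\begin{lemma}\label{Lem:Test}
Let $h\leq H$, and suppose that no comparison fails during a call $\Test(c,h)$. If $\lambda(c)=0$, the call returns true. If it returns true, then $\lambda(c)\leq7\delta_h$.
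\end{lemma}
\begin{proof}
If $|c|>h$, the call returns true and $\lambda(c)\leq\delta_{|\bar c|}\leq\delta_h$. This covers all $h\leq0$, and we proceed by induction on $h$. Assume $|c|\leq h$ and write $u=Q\eta=\delta_h/H$.

{\em Rounding.} Two integers satisfying \eqref{Eq:Valid} differ by at most $2$. If the first passes line~\ref{Step:Stable}, both give the same value $k=\lfloor(s+\xi)/Q\rfloor$. Hence line~\ref{Step:Up} adds exactly what line~\ref{Step:Down} subtracted. Moreover, $|k-s/Q|\leq(Q-1)/Q$, so $|uk-\Delta_{a'}|\leq u$.

{\em Scores.} While a sweep is at a cell $a$, let $\Sigma$ be the sum of the values $k$ along the path from $\bar c$ to $a$. Give a visit to a cell $a$ of depth $h$ the score $\Sigma+b$. The path has at most $H$ edges, and $0\leq f^*_a-f(x_a)\leq\delta_h$. Therefore
\begin{equation}\label{Eq:Score}
f^*_a-2\delta_h\leq f(x_{\bar c})+u\Sigma\leq f^*_a+\delta_h.
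\end{equation}
Every cell of the path below $\bar c$ has passed a test with limit $h-g$. By induction, $0\leq f^*_{\bar c}-f^*_a\leq7HG\delta_h$. Since $0\leq ub\leq4\delta_h$, any two scores, from the same sweep or not, differ by at most
\begin{equation}\label{Eq:Range}
(7HG+7)H\leq14H^2G<W/2.
\end{equation}

{\em The register.} Let the {\em record} be the largest score so far. We claim that, from the first visit to depth $h$ onwards,
\[
o\equiv\text{record}-\Sigma\pmod W,
\]
and that $\mathit{ans}$ tells whether the record was set inside $c$. The first visit establishes the claim. Moves down and up preserve it, by the paragraph on rounding. A change of $\xi$ preserves it, because $\Sigma=0$ at $\bar c$. At a later visit to depth $h$, the residue $o-b$ is that of the record minus the new score. By \eqref{Eq:Range}, $\langle o-b\rangle$ equals this difference. So line~\ref{Step:Record} detects exactly the new records, and the update preserves the claim.

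{\em A best cell is visited.} Fix a path from $\bar c$ to a cell $a^*$ of depth $h$ along which all losses are zero. If $\lambda(c)=0$, take it through $c$. By induction, the cells of this path always pass their tests. For each of them, the outputs allowed by \eqref{Eq:Valid} are at most three consecutive integers, and line~\ref{Step:Stable} rejects four consecutive residues. The cell can thus be rejected for at most six values of $\xi$. As $Q>6H$, some sweep reaches $a^*$.

{\em Conclusion.} Express scores on the scale $f(x_{\bar c})+u(\Sigma+b)$ and apply \eqref{Eq:Score}. If $\lambda(c)=0$, then $a^*$ scores at least $f^*_{\bar c}+2\delta_h$, while visits outside $c$ score at most $f^*_{\bar c}+\delta_h$. The call then returns true. Conversely, if it returns true, the final record is at most $f^*_c+5\delta_h$. The visit to $a^*$ shows that the record is at least $f^*_{\bar c}-2\delta_h$. Hence $\lambda(c)\leq7\delta_h$.\qed
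\end{proof}

One of the two children of any cell has zero loss. If no comparison fails, Lemma~\ref{Lem:Test} therefore shows that each cell chosen by $\Find(h)$ has loss at most $7\delta_h$. Its output $x$ satisfies
\begin{equation}\label{Eq:Find}
f^*-f(x)\leq8H\delta_h.
\end{equation}

\begin{lemma}\label{Lem:States}
FM-HS and $\Find(H)$ can be implemented with $O(H^{14}\rho^{-H(P+1)})$ states.
\end{lemma}
\begin{proof}
We count the configurations in which an action is played or output, since the computation between two of them is a single transition. The count does not assume that comparisons succeed.

When $\Find(h)$ plays an action, there is some $l\geq0$ such that the pending calls to \Test\ and \Diff\ are
\[
\Test(c_0,h),\ \Test(c_1,h-g),\ \ldots,\ \Test(c_l,h'),\ \Diff(a,h'),\qquad h'=h-lg\geq1.
\]
Here $\bar c_0\supseteq\bar c_1\supseteq\cdots\supseteq\bar c_l\supseteq\bar a$. Each $c_i$ is thus a child of an ancestor of $a$, so it is determined by $a$, its depth and one bit.

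These cells also determine the positions of \Find\ and of all pending calls to \Sweep. Indeed, set $c_{l+1}=a$. Then \Find\ is at $\bar c_0$, and the pending sweeps of the $i$th test follow the path from $\bar c_i$ to $c_{i+1}$. Including $\xi$, $o$ and $\mathit{ans}$, each pending test thus contributes a factor of at most
\[
2H\cdot Q\cdot(W+1)\cdot2\leq840H^4G\leq2^gG/2.
\]

It remains to count the cell $a$, the internal state of \Diff, and one bit saying which line called \Diff. Since $2\rho\geq1$, the sequence $2^j\delta_j$ is nondecreasing. By Lemma~\ref{Lem:Diff}, the count is
\[
\sum_{j<h'}2^{j+1}\,O(H^5\delta_j\delta_{h'}^{-2})=O\Big(H^6\frac{2^{h'}}{\delta_{h'}}\Big)=(2^gG)^{-l}\,O\Big(H^6\frac{2^h}{\delta_h}\Big).
\]
Multiply by $840H^4G\,(2^gG/2)^l$ and sum over $l$. As $G=O(H^4)$, the result is $O(H^{14}2^h/\delta_h)$. Playing or outputting the action found takes $2^h$ further states. The sum over $h\leq H$ is geometric, and $2/\rho=\rho^{-(P+1)}$.\qed
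\end{proof}

Call a round {\em regular} if no comparison completed before it has failed.

\begin{lemma}\label{Lem:Cost}
There is a constant $H_0\geq3$ such that, for $H\geq H_0$, the probability that some comparison of FM-HS fails is at most $2^{-H}$. The same holds for $\Find(H)$. If $f\in\F(d,C)$ then, given the past, a call $\Find(h)$ has $\tO(\delta_h^{-(d+2)})$ regular rounds in expectation. If also $d\geq1$, the expected regret of these rounds is $\tO(\delta_h^{-(d+1)})$.
\end{lemma}
\begin{proof}
{\em Number of calls.} $\Find(h)$ calls $\Test(c,h)$ at most once for each $c$. A call $\Test(c,h')$ directly calls $\Test(a,h'-g)$ at most $Q$ times and $\Diff(a,h')$ at most $2Q$ times. It does so only if $\bar c$ is a proper ancestor of $a$, which holds for at most $2H$ cells $c$. By induction on $l$, the number of calls $\Diff(a,h-lg)$ for a given $a$ is at most
\begin{equation}\label{Eq:Calls}
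2(2HQ)^{l+1}\leq28H^2(G/2)^l.
\end{equation}
At most $2^{h-lg+1}\leq2^{h+1}G^{-l}$ cells $a$ are concerned. Summing over $l$ and $h$, FM-HS never makes more than $O(H^32^H)$ comparisons. The first two claims follow from Lemma~\ref{Lem:Diff} and a union bound.

{\em Where the calls occur.} Suppose that no comparison has failed yet. Whenever $\Test(c,h')$ is called, all losses on the path from the root to $\bar c$ are at most $7\delta_{h'}$. For calls made by \Find, this was noted before \eqref{Eq:Find}. For a nested call, the path extends that of the caller by cells that have passed a test with limit $h'$, and Lemma~\ref{Lem:Test} applies.

A call $\Diff(a,h')$ is preceded by a call $\Test(a,h'-g)$. With $j=|\bar a|<h'$, it follows that
\[
f^*-f^*_{\bar a}\leq7HG\delta_{h'}\leq\beta\delta_j,\qquad\text{where }\beta=7HG.
\]
Both actions played by the call lie in $\bar a$, so their gaps are at most $(\beta+1)\delta_j$.

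At most $2\beta^PC\rho^{-dj}$ cells $c$ of depth $j$ satisfy $f^*-f^*_c\leq\beta\delta_j$. To see this, let $i=\lceil P\log_2\beta\rceil$, so that $2^i\leq2\beta^P$ and $\delta_{j-i}\geq\beta\delta_j$. If $i>j$, the bound exceeds the number of cells of depth $j$. Otherwise, these cells descend from at most $C\rho^{-d(j-i)}$ cells of depth $j-i$, and each of those has $2^i$ descendants at depth $j$.

{\em Summation.} By \eqref{Eq:Calls} and Lemma~\ref{Lem:Diff}, the expected number of regular rounds in calls to \Diff\ with limit $h'=h-lg$, and their expected regret, are at most
\[
(G/2)^l\,\tO\Big(\delta_{h'}^{-2}\sum_{j<h'}\delta_j^{-d}\Big)
\qquad\text{and}\qquad
(G/2)^l\,\tO\Big(\delta_{h'}^{-2}\sum_{j<h'}\delta_j^{1-d}\Big).
\]
The hidden factors do not depend on $l$. The first inner sum is at most $H\delta_{h'}^{-d}$. For $d\geq1$, the second is at most $H\delta_{h'}^{1-d}$. Since $\delta_{h'}=G^l\delta_h$, both resulting bounds decrease geometrically in $l$, and the lemma follows.\qed
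\end{proof}

The next lemma is a form of a known perturbation bound for Markov chains \cite{ocinneide}, in the spirit of \cite{hellman}. We include its short proof.

\begin{lemma}\label{Lem:Chain}
Let two finite Markov chains have the same states, the same initial distribution and the same absorbing terminal states. Suppose that their transition matrices satisfy
\[
e^{-\zeta_v}T(v,v')\leq T'(v,v')\leq e^{\zeta_v}T(v,v')\qquad\text{for all }v,v'.
\]
Then their probabilities of reaching any given terminal state are within a factor $\exp(2\sum_v\zeta_v)$ of each other.
\end{lemma}
\begin{proof}
It suffices to change one non-terminal row $v$ at a time. The probability of reaching the given terminal state is
\[
p_0+p_1\frac{\sum_{v'}T(v,v')\,a_{v'}}{\sum_{v'}T(v,v')\,b_{v'}},
\]
with $0/0=0$. Here $p_0$ is the probability of reaching it without visiting $v$, and $p_1$ is the probability of visiting $v$. Starting from $v'$, the chain reaches it without visiting $v$ with probability $a_{v'}$, and never visits $v$ with probability $b_{v'}$. None of these numbers depends on row $v$. The ratio thus changes by a factor of at most $e^{2\zeta_v}$.\qed
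\end{proof}

Our hard instances are built from a finite set $Z\subset\X$ and a radius $w$, through
\[
f_Z(x)=\tfrac12-\tfrac14\operatorname{dist}(x,Z),\qquad\phi_z(x)=\tfrac18\max\{w-\|x-z\|,0\}.
\]
We write $U_z$ for the open ball of radius $w$ around $z$.

\begin{lemma}\label{Lem:Class}
Suppose that, for each $r\in(0,2]$, the set $Z$ is covered by at most $2(2/r)^d$ cubes of side $r$. If $f:\X\to[0,1]$ is $1$-Lipschitz and $f^*-f(x)\geq\frac14\operatorname{dist}(x,Z)$ for all $x$, then $f\in\F(d,C_0)$.
\end{lemma}
\begin{proof}
A cell $c$ of depth $h$ with $f^*_c\geq f^*-\delta_h$ lies within distance $5\delta_h$ of $Z$. Taking $r=\delta_h$, this neighborhood has volume at most $2\rho^{-dh}(11\delta_h)^P$. Each cell has volume $(\delta_h/2)^P$, which gives the count.\qed
\end{proof}

\subsection{Proof of the theorems}\label{App:Main}

The first two steps prove the upper bounds. The third and fourth prove the lower bounds that come from memory and from sampling, respectively.

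\paragraph{First step.}
For Theorem~\ref{Theo:Search}(i), run $\Find(H)$ with the least $H\geq H_0$ such that $8H\delta_H\leq\eps$. Then $H=O(\log(1/\eps))$ and $\rho^{-H}=\tO(1/\eps)$. Lemma~\ref{Lem:States} gives the number of states. By Lemma~\ref{Lem:Cost}, some comparison fails with probability at most $1/8$. By Markov's inequality, the number of regular rounds exceeds eight times its mean with probability at most $1/8$. Outside these two events, the policy halts within $\tO(\eps^{-(d+2)})$ rounds, and its output is $\eps$-optimal by \eqref{Eq:Find}.

\paragraph{Second step.}
For Theorem~\ref{Theo:Regret}(i), consider FM-HS with $H\geq H_0$. Iteration $h$ of the main loop starts within the first $n$ rounds with probability at most $\min\{1,n\rho^{(h-1)(d+2)}\}$. For $h>1$, this is because the repeated play of the previous iteration must have stopped.

Given that iteration $h$ starts, the regular rounds of $\Find(h)$ have expected regret $\tO(\rho^{-h(d+1)})$, by Lemma~\ref{Lem:Cost}. For $h<H$, the same bound holds for the regular rounds of the repeated play, by \eqref{Eq:Find}. For every $y>0$,
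\[
\min\{1,ny^{d+2}\}\,y^{-(d+1)}\leq n^{\frac{d+1}{d+2}}.
\]
These rounds therefore contribute $\tO(n^{(d+1)/(d+2)})$ in all. The regular rounds of the final repeated play contribute at most $8Hn\delta_H$. Rounds that are not regular contribute at most $n2^{-H}\leq n\rho^H$. Hence, for every $n$,
\[
\EE{R_n}=\tO\big(n^{\frac{d+1}{d+2}}+n\rho^H\big).
\]

Take the largest $H\geq H_0$ for which the bound of Lemma~\ref{Lem:States} is at most $m$. Then $H=O(\log m)$ and $\rho^H=\tO(m^{-1/(P+1)})$, as required. If there is no such $H$, then $m$ is bounded by a constant, and the claim follows from $R_n\leq n$.

\paragraph{Third step.}
Fix a halting policy with $m$ states. Let $k=\lceil m^{1/(P+1)}\rceil$ and $w=1/(4k)$. The cube $[\frac12,1]^P$ contains $k^P$ disjoint balls $U_z$. One of them satisfies
\[
\sum_v\alpha_v(U_z)\leq m/k^P\leq k.
\]
Set $Z=\{0,z\}$ and $f^\pm=f_Z\pm\phi_z$, with Bernoulli rewards. Both functions are $1$-Lipschitz and take values in $[\frac14,\frac34]$. Their maxima are $\frac12+\frac w8$ and $\frac12$, respectively. By Lemma~\ref{Lem:Class}, both belong to $\F(0,C_0)\subseteq\F(d,C)$.

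Let $E$ be the set of actions whose first coordinate exceeds $\frac12$, so that $U_z\subset E$. Under $f^+$, all actions outside $E$ have gap at least $w/8$. Under $f^-$, all actions in $E$ have gap at least $w/8$. Indeed, such an action $x$ satisfies both $\frac14\|x\|\geq\frac18\geq\frac w8$ and $\frac14\|x-z\|+\phi_z(x)\geq\frac w8$.

In state $v$, the probability of reward $1$ differs between the two problems by at most $\frac w4\alpha_v(U_z)$. Each of the two rewards has probability at least $\frac14$. Lemma~\ref{Lem:Chain} thus applies with $\zeta_v=w\alpha_v(U_z)$, and its factor is at most $e^{2wk}=e^{1/2}<2$. If the policy outputs an action in $E$ with probability above $2/3$ under $f^+$, it does so with probability above $1/3$ under $f^-$. On one of the two problems, therefore,
\begin{equation}\label{Eq:Memory}
\PP{\text{the policy outputs an action with gap below }\tfrac1{32k}}\leq\tfrac23.
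\end{equation}
A policy as in Theorem~\ref{Theo:Search}(ii) must then have $\eps\geq1/(32k)$. Since $k\leq2m^{1/(P+1)}$, this gives $m\geq(64\eps)^{-(P+1)}$.

Now take an $m$-state policy that does not halt, and add a terminal copy of each state. Before each round, move to the copy of the current state with probability $\min\{1,3/n\}$. The output has the law of $X_\tau$, for an independent geometric time $\tau$. Terminal states have $\zeta_v=0$, so \eqref{Eq:Memory} holds with the same $k$. We have $\PP{\tau>n}\leq e^{-3}<\frac1{12}$ and $\PP{\tau=t}\leq3/n$ for all $t$. It follows that
\[
\frac3n\sum_{t=1}^n\PP{f^*-f(X_t)\geq\tfrac1{32k}}\geq\frac13-\frac1{12}=\frac14.
\]
On one of the two problems, then,
\begin{equation}\label{Eq:Lower1}
\EE{R_n}\geq\frac n{384k}\geq\frac1{768}\,n\,m^{-\frac1{P+1}}.
\end{equation}

\paragraph{Fourth step.}
The remaining bound is standard \cite{bubeck,kleinberg,locatelli}, and we verify it for our classes. Fix any algorithm and any $n\geq1$. Let $q$ be the least integer with $2^{q(d+2)}\geq2^Pn$, and let $w=2^{-q-1}$. Then $w=\Omega(n^{-1/(d+2)})$.

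Let $Z_1\subset[0,1)$ consist of the numbers with $q$ binary digits whose $i$th digit is zero whenever $\lfloor id/P\rfloor=\lfloor(i-1)d/P\rfloor$. Let $z_0=(1,\ldots,1)$ and $Z=Z_1^P\cup\{z_0\}$. The balls $U_z$, $z\in Z$, are disjoint, and $|Z_1^P|\geq2^{qd-P}$. For each $i\geq0$, the set $Z_1^P$ is covered by at most $2^{id}$ cubes of side $2^{-i}$. Hence $Z$ satisfies the hypothesis of Lemma~\ref{Lem:Class}.

Let $f^0=f_Z+\frac12\phi_{z_0}$, with Bernoulli rewards. There is $z\in Z_1^P$ such that, under $f^0$, the ball $U_z$ is played at most $n2^{P-qd}$ times in expectation during the first $n$ rounds. Let $f^1=f^0+\phi_z$. Both functions take values in $[\frac14,\frac34]$ and, by Lemma~\ref{Lem:Class}, belong to $\F(d,C_0)$.

Consider the Kullback--Leibler divergence between the two laws of the first $n$ rounds. Each play in $U_z$ contributes at most $\frac{16}3(w/8)^2=w^2/12$, and other plays contribute nothing. The divergence is thus at most $n2^{P-qd}w^2/12\leq1/48$. By Pinsker's inequality, the total variation distance is below $1/8$.

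Actions outside $U_{z_0}$ have gap at least $w/16$ under $f^0$, and actions in $U_{z_0}$ have gap at least $w/16$ under $f^1$. No algorithm can therefore output an action of smaller gap within $n$ rounds with probability $3/4$ on both problems. So $\eps\geq w/16$ in Theorem~\ref{Theo:Search}(ii), which completes its proof.

Likewise, in each round the two probabilities of a gap of at least $w/16$ add up to at least $7/8$. On one of the two problems,
\begin{equation}\label{Eq:Lower2}
\EE{R_n}\geq\frac7{256}\,nw=\Omega\big(n^{\frac{d+1}{d+2}}\big).
\end{equation}
The larger of the bounds \eqref{Eq:Lower1} and \eqref{Eq:Lower2} is $\Omega(\Psi(n,m))$. This proves Theorem~\ref{Theo:Regret}(ii).\qed

\end{document}
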